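# Recovering the whole Pareto front from finitely many starting points in constrained multiobjective blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for multiobjective direct search state that certain limit points are critical. They do not say how much of the Pareto front is found. This work answers that question for Lipschitz problems that are semialgebraic or, more generally, tame. It assumes no convexity, no smoothness and no qualification of the relaxable constraints. A variant of DMulti-MADS is shown to have only finitely many possible limit fronts. From $N$ random starting points it converges to the exact global Pareto front, except with probability exponentially small in $N$. For smooth data, coordinate polls suffice, and the barrier threshold may decrease to zero on a schedule that does not depend on the problem. A second algorithm almost surely approximates the global front within $\varepsilon$ after $O(\varepsilon^{-(m+3)}\log(1/\varepsilon))$ evaluations, where $m$ is the number of objectives. The exponent does not depend on the number of variables, which is impossible for general Lipschitz problems. The proofs rest on a linear error bound that turns local criticality of a list into global accuracy.

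## 1 Introduction

The problem studied here is

$$
MOP:\quad \min_{x\in\Omega} f(x)=(f_1(x),\dots,f_m(x)),\qquad \Omega=\{x\in\mathcal X: c_j(x)\le 0,\ j\in\mathcal J\}\subset\mathbb R^n .
$$

Only function values are available. The set $\mathcal X$ collects the *unrelaxable* constraints. The finitely many constraints $c_j$ are *relaxable*, and an equality is written as two inequalities.

With one objective, the role of starting points is well understood. A tame Lipschitz function has finitely many critical values [5]. A descent method that reaches critical points therefore has finitely many possible limit values, and one good starting point yields the global minimum. Multistart methods exploit this [25]. With several objectives, the front is usually a continuum, and each of its vectors solves a different nonconvex problem. It is then unclear whether finitely many starting points can suffice.

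Global methods cover the decision space, at a worst-case cost of order $\varepsilon^{-n}$ on Lipschitz problems [29]. Continuation methods trace branches of critical points, but need derivatives and rank conditions [15, 21].

Direct search methods such as DMS [8], MultiGLODS [7], DFMO [20] and DMulti-MADS [3] improve a list of nondominated points. Their theory gives Pareto-Clarke criticality of certain limit points, assuming that suitable subsequences of directions are dense. For smooth unconstrained problems, recent results make all points of the list asymptotically critical [18, 19]. None of these conclusions prevents the list from missing most of the front.

Bigeon, Le Digabel and Salomon [4] added the progressive barrier of [2] to DMulti-MADS. They place trial points in an augmented objective space whose last coordinate is the constraint violation $h$. Their experiments measure coverage of the front, and show the barrier finding portions that other methods miss. Their theorems concern single limit points, and for infeasible sequences they concern only $h$.

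This work analyzes the whole region that the list dominates in the augmented space. For tame Lipschitz problems, it proves that

- a variant of their algorithm has finitely many possible limit fronts, and finitely many starting points make the limit equal to the global Pareto front (Theorem 5.3);
- for smooth data, coordinate polls are enough, and global recovery survives a threshold that decreases to zero (Theorem 5.5);
- the global front can be approximated at a polynomial rate whose exponent depends only on $m$ (Theorem 5.6).

No density of refining directions is assumed. The main tool, Theorem 4.3, is independent of any algorithm. Up to an error $O(\eta)$, it shows that a list which is $\eta$-critical for all Chebyshev scalarizations is determined by which vectors it dominates in one fixed finite set. No Łojasiewicz exponent appears, however degenerate the problem is.

Section 2 fixes notation and assumptions. Section 3 describes the algorithms. Section 4 proves the error bound, and Section 5 the convergence results. Section 6 gives examples and lower bounds, and Section 7 discusses limitations.

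## 2 Pareto dominance and tame problems

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. The open ball of center $x$ and radius $r$ is $B_r(x)$. The *Pareto front* $\mathcal Y_P$ is the set of minimal elements of $f(\Omega)$. As in [2, 4], the constraint violation is

$$h(x)=\sum_{j\in\mathcal J}\max\{c_j(x),0\}^2 .$$

Accuracy is measured by the additive epsilon indicator, extended to infeasible points.

**Definition 2.1.** The *global error* of a nonempty compact set $S\subset\mathcal X$ is

$$
E(S)=\max_{x\in\Omega}\ \min_{x'\in S}\ \max\Big\{f_1(x')-f_1(x),\dots,f_m(x')-f_m(x),\sqrt{h(x')}\Big\}.
$$

If $E(S^k)\to0$, compactness shows that every $y\in\mathcal Y_P$ is a limit of vectors $f(x^k)$ with $x^k\in S^k$ and $h(x^k)\to0$.

Fix an o-minimal structure on the real field [12], and call a set or a map *tame* if it is definable in that structure. The reader may read "semialgebraic" throughout. Larger structures also allow $\exp$, $\log$, and analytic functions restricted to compact boxes.

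**Assumption 1.** The set $\mathcal X$ is compact and tame, and $\Omega\neq\emptyset$. The functions $f_i,c_j:\mathcal X\to\mathbb R$ are Lipschitz and tame.

A vector $d$ is *hypertangent* to $\mathcal X$ at $x$ if, for some $r>0$, one has $x'+tw\in\mathcal X$ for all $x'\in\mathcal X\cap B_r(x)$, $w\in B_r(d)$ and $0<t<r$.

**Assumption 2.** There is a hypertangent vector at every point of $\mathcal X$.

Assumption 2 holds for a box, which always means a box with nonempty interior. It places no condition on $\Omega$.

The following facts are from [6, Chapter 2]. Write $\partial$ for the Clarke subdifferential. The normal cone $N_{\mathcal X}(x)$ is the closed cone generated by $\partial\,\mathrm{dist}(\cdot,\mathcal X)(x)$. Under Assumption 2, its polar is the closure of the set of hypertangent vectors. A minimizer $x$ of a Lipschitz function $g$ on $\mathcal X$ satisfies $0\in\partial g(x)+N_{\mathcal X}(x)$. The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active functions.

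Five properties of tame objects are used. The first four are in [12, Chapters 1, 3, 6, 7 and 9]. The last is [11, Theorem 5.8], which builds on [5].

- **(T1)** Sets defined from tame sets by first-order formulas are tame. A tame set has finitely many connected components, and they are tame.
- **(T2)** A tame family of nonempty sets has a tame selection.
- **(T3)** Let $a_p:T_p\to\mathbb R^s$, with $T_p\subset\mathbb R$, be a tame family of maps. There is an integer $N$ such that every $T_p$ is a union of at most $N$ points and $N$ open intervals, on each of which every component of $a_p$ is $C^1$ and monotone.
- **(T4)** Let $g:W\to\mathbb R$ be continuous and tame. There is $\bar t>0$ such that every $w$ with $0<g(w)<\bar t$ is joined to $\{g=\bar t\}$ by a path in $W$ along which $g$ increases. This follows from Hardt triviality over $(0,\bar t\,]$.
- **(T5)** If $g$ is Lipschitz and tame and $x(\cdot)$ is a $C^1$ curve, then for almost every $t$, $(g\circ x)'(t)=\langle\xi,x'(t)\rangle$ for all $\xi\in\partial g(x(t))$.

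## 3 Two algorithms in the augmented objective space

### 3.1 A variant of DMulti-MADS

Let $q=m+1$ and $F=(f,h)$. The algorithm keeps a cache $V^k$ of evaluated points, a threshold $h^k_{\max}$, and a list $L^k\subset V^k$. Each list point carries a frame size.

To *submit* a point $x$ means the following. If $x\notin\mathcal X$, it is discarded. Otherwise it is evaluated and cached. It is *accepted* if $h(x)\le h^k_{\max}$ and no list point $x'$ satisfies $F(x')\le F(x)$. An accepted point enters the list, and all other list points $x'$ with $F(x)\le F(x')$ leave it.

> **Algorithm 1.** Choose a finite nonempty set $V^0\subset\mathcal X$ and rational numbers $\Delta^0>0$ and $\tau\in(0,1)$. Set $h^0_{\max}=+\infty$. Form $L^0$ by submitting the points of $V^0$, with frame size $\Delta^0$. For $k=0,1,\dots$:
>
> 1. **Selection.** Choose $x^k\in L^k$ with the largest frame size, denoted by $\Delta^k$. Set $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$.
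> 2. **Speculative search.** Draw $u^k$ uniformly on the unit sphere, independently of the past. Let $s^k$ be a nearest point to $\Delta^ku^k$ in $\delta^k\mathbb Z^n$. Submit $x^k+2^js^k$ for $j=0,1,\dots$, until a point is not accepted.
> 3. **Search and poll.** Submit finitely many points of the mesh $V^k+\delta^k\mathbb Z^n$, including a poll set around $x^k$. The poll may be cut short only after $x^k$ has left the list.
> 4. **Update.** Give each new list point the frame size $\Delta^k$ or $\tau^{-1}\Delta^k$. If $x^k$ is still in the list, set its frame size to $\tau\Delta^k$. Choose $h^{k+1}_{\max}\le h^k_{\max}$ and remove the list points above this threshold. The choice must leave the list nonempty.

The free choices may be any measurable functions of the past. By transitivity, the following holds at all times:

$$
\text{every cached } x \text{ with } h(x)\le h^k_{\max}\text{ satisfies } F(x')\le F(x)\text{ for some list point }x'. \tag{1}
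$$

In particular, a point that is already cached is never accepted.

Step 1 is the selection rule of [3] with $w^+=0$. When $\mathcal J=\emptyset$, the method is DMulti-MADS with the extreme barrier, which is also the second phase of the two-phase method in [4].

With relaxable constraints, the main difference from [4] is that every nondominated point under the threshold can be a frame center. Silva and Custódio [26] use such a list with a fixed threshold. Extrapolation as in Step 2 is standard [1, 20], and is combined with random directions in [22]. It continues only while it produces new nondominated points.

### 3.2 A variant with a grid of targets

The second algorithm is designed to control the number of evaluations. Let $\mathcal X$ be a box, let $\Pi$ be the projection onto it, and let $\omega(t)=t/(1+|t|)$. For this algorithm only, set

$$F=\big(\omega\circ f_1,\dots,\omega\circ f_m,\ \omega\circ\sqrt h\big)\circ\Pi:\ \mathbb R^n\to(-1,1)^q .$$

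For either choice of $F$, the Chebyshev scalarization with target $y\in\mathbb R^q$ is

$$\varphi_y(x)=\max_{1\le i\le q}\,(F_i(x)-y_i).$$

> **Algorithm 2.** Start with $V=\emptyset$. For each level $\ell=1,2,\dots$, set $\eta=2^{-\ell}$ and add to $V$ one independent uniform point of $\mathcal X$. Then repeat the steps below as long as some $y\in\eta\mathbb Z^q\cap[-1,2]^q$, not yet treated at this level, satisfies $-\eta<\min_V\varphi_y\le0$.
>
> 1. Mark $y$ as treated. Let $x$ minimize $\varphi_y$ on $V$, and set $u=0$.
> 2. Perform rounds until $\varphi_y(x)\le-\eta$, or until $\ell\eta^{-2}$ consecutive rounds have been idle.
>    - If $\varphi_y(x+\eta u)\le\varphi_y(x)-\eta^2$, the round is a *move*. Replace $x$ by $\Pi(x+\eta u)$.
>    - Otherwise the round is *idle*. Draw $g$ as in (2), and replace $u$ by the projection of $u-\eta g$ onto the closed unit ball.
> 3. Add $x$ to $V$.

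To draw $g$, choose $s\in[0,1]$ and $\xi\in[-\eta^2,\eta^2]^n$ uniformly and independently. Let $\xi^{i,\pm}$ be $\xi$ with its $i$th coordinate replaced by $\pm\eta^2$, and set

$$
g_i=\frac{\varphi_y(x+s\eta u+\xi^{i,+})-\varphi_y(x+s\eta u+\xi^{i,-})}{2\eta^2},\qquad i=1,\dots,n. \tag{2}
$$

The algorithm uses no constant of the problem. Its ingredients are known. Grids of targets appear in [23], and (2) is Gupal's estimator [14]. Step 2 combines the descent scheme of [28] with the online update of [9, 17]. The new part is the global guarantee.

## 4 Critical sets of tame problems

In this section, $\mathcal X$ is compact and tame, and $F:\mathbb R^n\to\mathbb R^q$ is any tame map whose components are $\Lambda$-Lipschitz, with $\Lambda>0$. A map given only on $\mathcal X$ is extended by $F_i(x)=\min_{x'\in\mathcal X}\{F_i(x')+\Lambda\|x-x'\|\}$, which preserves both properties. Fix $b\in(0,+\infty]$ and put

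$$H=\{y\in\mathbb R^q:y_q<b\}.$$

### 4.1 A criticality measure in the objective space

For a nonempty compact set $S\subset\mathcal X$, define

$$A(S)=F(S)+\mathbb R^q_+,\qquad v_S(y)=\min_{x\in S}\varphi_y(x),\qquad P=A(\mathcal X).$$

The function $v_S$ is 1-Lipschitz for the maximum norm, and $v_S(y+t\mathbf 1)=v_S(y)-t$. Hence $A(S)=\{v_S\le0\}$, and its boundary is $\{v_S=0\}$.

For $\eta\ge0$, let

$$
G_\eta(x,y)=\operatorname{conv}\bigcup\big\{\partial F_i(x'):\ |F_i(x)-y_i|\le\eta,\ \|x'-x\|\le\eta\big\}.
$$

This set is compact and convex.

**Definition 4.1.** A vector $y$ is *$\eta$-critical* if there are $x\in\mathcal X$, $g\in G_\eta(x,y)$ and $\nu\in N_{\mathcal X}(x)$ such that

$$F(x)\le y+\eta\mathbf 1,\qquad \|g+\nu\|\le\eta .$$

Let $\mu(y)$ be the infimum of such $\eta$. A nonempty compact set $S\subset\mathcal X$ is *$\eta$-critical* if $\mu(y)\le\eta$ for every $y\in H$ with $v_S(y)=0$.

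The first notion adapts Goldstein stationarity [13], and $\mu$ is an analogue of the Goldstein modulus of [16]. The second is in the spirit of the Pareto local optimum sets of [24]. It constrains the entire boundary of $A(S)$, including the parts between the vectors of $F(S)$.

The function $\mu$ is finite, and it is tame by (T1) and Carathéodory's theorem. If $y$ is $\eta$-critical and $\|y'-y\|_\infty\le s$, then $y'$ is $(\eta+s)$-critical. Thus $\mu$ is 1-Lipschitz for the maximum norm.

If $v_{\mathcal X}(y)=0$, the optimality condition for $\varphi_y$ on $\mathcal X$ gives $\mu(y)=0$. So $\mathcal X$ is 0-critical. Applying this to $y+v_{\mathcal X}(y)\mathbf 1$ and using the Lipschitz property gives

$$
v_{\mathcal X}(y)\le-\mu(y)\qquad\text{for all }y\in P. \tag{3}
$$

### 4.2 The size of the set of nearly critical vectors

The next lemma is a quantitative Sard theorem in the sense of Yomdin [27]. Integrating along a tame curve of nearly critical points is a known technique [10]. The added observation is that the displacements to the nearby points in $G_\eta$ have total variation $O(\eta)$.

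**Lemma 4.2.** There is $C>0$ such that, for all $z\in\mathbb R^q$ and $\eta\ge0$, the set $\{t\in\mathbb R:\mu(z+t\mathbf 1)\le\eta\}$ has measure at most $C\eta$.

*Proof.* It suffices to prove the bound, for $\eta>0$, for the set $T_{z,\eta}$ of those $t$ for which $z+t\mathbf 1$ is $\eta$-critical. Indeed, the set in the statement lies in $T_{z,\eta'}$ for every $\eta'>\eta$.

For $t\in T_{z,\eta}$, Carathéodory's theorem provides $x\in\mathcal X$, $\nu\in N_{\mathcal X}(x)$ and, for $j=0,\dots,n$, indices $i_j$, points $x_j$, vectors $g_j\in\partial F_{i_j}(x_j)$ and convex weights $\lambda_j$ such that

$$
\|x_j-x\|\le\eta,\qquad |F_{i_j}(x)-z_{i_j}-t|\le\eta,\qquad \Big\|\sum_j\lambda_jg_j+\nu\Big\|\le\eta .
$$

By (T2), choose all these objects as tame functions of $(z,\eta,t)$. Put $r_j=F_{i_j}(x_j)-z_{i_j}-t$, so that $|r_j|\le(1+\Lambda)\eta$.

By (T3), $T_{z,\eta}$ consists of finitely many points and at most $N$ open intervals, where $N$ does not depend on $(z,\eta)$. On each interval $I$, the indices $i_j$ are constant, while the $r_j$ and the coordinates of $x$ and of $x_j-x$ are $C^1$ and monotone. With $D=\operatorname{diam}\mathcal X$, monotonicity gives

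$$
\int_I\|x'\|\le nD,\qquad \int_I\|x_j'-x'\|\le2n\eta,\qquad \int_I|r_j'|\le2(1+\Lambda)\eta .
$$

By (T5), $1+r_j'=\langle g_j,x_j'\rangle$ almost everywhere on $I$. The distance to $\mathcal X$ vanishes along $x(\cdot)$, so (T5) also gives $\langle\nu,x'\rangle=0$ almost everywhere. Therefore

$$
\begin{aligned}
1&=\Big\langle\sum_j\lambda_jg_j+\nu,\,x'\Big\rangle+\sum_j\lambda_j\big(\langle g_j,x_j'-x'\rangle-r_j'\big)\\
&\le\eta\|x'\|+\sum_j\big(\Lambda\|x_j'-x'\|+|r_j'|\big).
\end{aligned}
$$

Integration yields $|I|\le\big(nD+2(n+1)(n\Lambda+1+\Lambda)\big)\eta$. Summing over the intervals completes the proof. ∎

### 4.3 From local criticality to global accuracy

**Theorem 4.3.** There are $\eta_0>0$ and a finite set $Y\subset H$, with $\mu\ge\eta_0$ on $Y$, that have the following property. Let $0\le\eta<\eta_0$, and let $S$ and $S'$ be $\eta$-critical sets with $A(S')\cap Y\subset A(S)$. Then

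$$\big(A(S')+C\eta\mathbf 1\big)\cap H\subset A(S).$$

*Proof.* Apply (T4) to $\mu$ on $H$, and let $\eta_0$ be the resulting number. By (T1), the set $\{y\in H:\mu(y)\ge\eta_0\}$ has finitely many connected components. Let $Y$ contain one point of each.

Every $y'\in H$ with $\mu(y')>\eta$ then lies in a connected set $\Gamma\subset H\cap\{\mu>\eta\}$ that meets $Y$. If $\mu(y')\ge\eta_0$, take its component. Otherwise, take the path given by (T4) together with the component that it reaches.

The set $\Gamma$ avoids the boundaries of $A(S)$ and $A(S')$. Each of these two sets therefore contains $\Gamma$ or is disjoint from it. If $y'\in A(S')$, then $\Gamma\subset A(S')$. By the hypothesis on $Y$, $\Gamma$ then meets $A(S)$, so $y'\in A(S)$.

Now let $y\in A(S')$ with $y+C\eta\mathbf 1\in H$. Take $s>C\eta$ with $y+s\mathbf 1\in H$. By Lemma 4.2, some $t\in[0,s]$ satisfies $\mu(y+t\mathbf 1)>\eta$. The vector $y+t\mathbf 1$ lies in $A(S')\cap H$, and hence in $A(S)$. So $y+s\mathbf 1\in A(S)$. Since $A(S)$ is closed, letting $s$ decrease to $C\eta$ gives the result. ∎

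**Corollary 4.4.**

1. As $S$ ranges over the 0-critical sets, $A(S)\cap H$ takes finitely many values, all of them tame.
2. There are balls $B^1,\dots,B^K$, centered in $\mathcal X$, such that every $\eta$-critical set $S$ with $\eta<\eta_0$ that meets all of them satisfies
$$(P+C\eta\mathbf 1)\cap H\subset A(S).$$

*Proof.* With $\eta=0$, Theorem 4.3 shows that $A(S)\cap Y$ determines $A(S)\cap H$. By Lemma 4.2, $A(S)\cap H$ is the closure in $H$ of $A(S)\cap H\cap\{\mu>0\}$. The latter set is a union of components of $H\cap\{\mu>0\}$, so it is tame.

For each $y\in Y\cap P$, (3) gives $x_y\in\mathcal X$ with $F(x_y)\le y-\eta_0\mathbf 1$. If $S$ meets $B_{\eta_0/\Lambda}(x_y)$, then $y\in A(S)$. Apply Theorem 4.3 with $S'=\mathcal X$. ∎

## 5 Convergence analysis

Each analysis has two stages. The first shows that the generated points form a critical or nearly critical set. The second applies Section 4.

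For Algorithm 1, let $V^\infty$ be the closure of $\bigcup_kV^k$. The *limit front* $\mathcal Y_\infty$ is the set of minimal elements of $f(V^\infty\cap\Omega)$. It may be empty. The first lemma is the usual mesh argument [1, 3].

**Lemma 5.1.** Under Assumption 1, $\liminf_k\Delta^k=0$.

*Proof.* When $\delta^k>\operatorname{diam}\mathcal X$, every mesh point in $\mathcal X$ is already cached, and nothing is accepted. Frame sizes are therefore bounded above.

Suppose that $\inf_k\Delta^k>0$. Then $\delta^k$ takes finitely many rational values. All cached points thus lie in the finite set $(V^0+N^{-1}\mathbb Z^n)\cap\mathcal X$, for some integer $N$. After the last acceptance, each iteration multiplies a largest frame size of a finite list by $\tau$. Hence $\Delta^k\to0$, a contradiction. ∎

### 5.1 Nonsmooth case: results for the limit front

In this subsection, a number $b\in(0,+\infty)$ is fixed, and the thresholds satisfy $h^k_{\max}\ge b$ for all $k$.

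**Proposition 5.2.** Under Assumptions 1 and 2, $V^\infty$ is almost surely 0-critical.

*Proof.* Fix $z\in\mathbb Q^q$. The numbers $v_k=v_{V^k}(z)$ decrease to $v_\infty=v_{V^\infty}(z)$. Put $y=z+v_\infty\mathbf 1$. As $z$ varies, these countably many vectors are dense in the boundary of $A(V^\infty)$. Since $\mu$ is continuous and $H$ is open, it suffices to show that, almost surely, $y\in H$ implies $\mu(y)=0$.

*Step 1: a minimizer of $\varphi_z$ is selected at arbitrarily small frame sizes.* Suppose $y\in H$. For large $k$, $z_q+v_k<b$. Every point with $\varphi_z\le v_k$ is then under all thresholds. By (1), $L^k$ contains points with $\varphi_z=v_k$. Call them *leaders*, and let $\beta_k\le\Delta^k$ be their largest frame size.

Suppose $\beta_{k+1}<\beta_k$. New points receive frame sizes of at least $\Delta^k$, so no new point is a leader in $L^{k+1}$. Hence $v_{k+1}=v_k$. No leader was removed, since by (1) it would be dominated by a new leader. So the frame size of a leader was reduced. This means that $x^k$ is a leader and that $\beta_{k+1}\ge\tau\Delta^k$.

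By Lemma 5.1, such decreases occur along a subsequence on which $\beta_{k+1}\to0$. Along a further subsequence,

$$
\varphi_z(x^k)=v_k,\qquad \Delta^k\to0,\qquad x^k\to\hat x\in\mathcal X. \tag{4}
$$

In particular, $\varphi_y(\hat x)=0$.

*Step 2: the random directions.* Let $B$ and $B'$ be open balls with rational centers and radii, with $B'$ meeting the unit sphere. Let $\theta>0$ be rational. The event

$$\mathcal E_k=\{\varphi_z(x^k)=v_k,\ x^k\in B,\ \Delta^k<\theta\}$$

is determined before $u^k$ is drawn. By the conditional Borel-Cantelli lemma, almost surely, if $\mathcal E_k$ occurs infinitely often then so does $\mathcal E_k\cap\{u^k\in B'\}$. This holds simultaneously for the countably many triples $(B,B',\theta)$.

*Step 3: criticality.* Suppose $\mu(y)>0$. Then $0$ is not in the closed convex set $G_0(\hat x,y)+N_{\mathcal X}(\hat x)$. Separation gives a vector $d$ in the polar of $N_{\mathcal X}(\hat x)$ with $\langle g,d\rangle<0$ for all $g\in G_0(\hat x,y)$. By Assumption 2, $d$ can be taken hypertangent and of unit norm.

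Since $\partial\varphi_z(\hat x)\subset G_0(\hat x,y)$, the Clarke derivative of $\varphi_z$ at $\hat x$ along $d$ is negative. So there are $r\in(0,1)$ and $a>0$ such that

$$
x+tw\in\mathcal X\quad\text{and}\quad\varphi_z(x+tw)\le\varphi_z(x)-at \tag{5}
$$

for all $x\in\mathcal X\cap B_r(\hat x)$, $w\in B_r(d)$ and $0<t<r$.

Put $w^k=s^k/\Delta^k$. Then $\|w^k-u^k\|\le\sqrt n\,\Delta^k/2$. By (4) and Step 2, infinitely many $k$ satisfy

$$\varphi_z(x^k)=v_k,\qquad x^k\in B_{r/2}(\hat x),\qquad w^k\in B_r(d),\qquad \Delta^k<r/8 .$$

For such $k$, the points $x^k+tw^k$ with $0\le t\le r/4$ lie in $\mathcal X\cap B_r(\hat x)$. By (5), $\varphi_z$ decreases along this segment at rate at least $a$.

Each speculative point with $2^j\Delta^k\le r/4$ thus has a smaller value of $\varphi_z$ than every previously cached point. For large $k$ it is also under the threshold, so it is accepted. The last such point has $2^j\Delta^k\ge r/8$. Hence $v_{k+1}\le v_k-ar/8$ infinitely often, which contradicts the convergence of $v_k$. ∎

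**Theorem 5.3.** Let Assumptions 1 and 2 hold, and consider runs of Algorithm 1 with $h^k_{\max}\ge b>0$. There are a finite family $\mathfrak F$ of tame sets, balls $B^1,\dots,B^K$ and a number $\varepsilon_0>0$, all depending only on the problem and on $b$, such that the following statements hold almost surely.

1. The limit front $\mathcal Y_\infty$ belongs to $\mathfrak F$.
2. If some cache $V^k$ meets all the balls, then $E(L^k)\to0$ and $\mathcal Y_\infty=\mathcal Y_P$.
3. The same conclusion holds if $E(L^k)<\varepsilon_0$ for some $k$.

Moreover, there is $p>0$ such that, if $V^0$ consists of $N$ independent uniform points of $\mathcal X$,

$$
\mathbb P\big(E(L^k)\to0\ \text{ and }\ \mathcal Y_\infty=\mathcal Y_P\big)\ \ge\ 1-K(1-p)^N .
$$

*Proof.* By Proposition 5.2 and Corollary 4.4, $A(V^\infty)\cap H$ is one of finitely many tame sets. It determines

$$f(V^\infty\cap\Omega)+\mathbb R^m_+=\{y\in\mathbb R^m:(y,0)\in A(V^\infty)\},$$

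whose set of minimal elements is $\mathcal Y_\infty$. This proves statement 1.

For $\varepsilon\ge0$, Definition 2.1 gives

$$
E(S)\le\varepsilon\iff (f(x)+\varepsilon\mathbf 1,\varepsilon^2)\in A(S)\ \text{ for all }x\in\Omega. \tag{6}
$$

The sets $V^k$ converge to $V^\infty$ in Hausdorff distance, so $E(V^k)\to E(V^\infty)$. By (1), if $\varepsilon^2<b$, then $E(V^k)\le\varepsilon$ implies $E(L^k)\le\varepsilon$. Thus $E(V^\infty)=0$ implies $E(L^k)\to0$, and by (6) it also implies $\mathcal Y_\infty=\mathcal Y_P$.

Take the balls of Corollary 4.4. If $V^\infty$ meets them all, then $P\cap H\subset A(V^\infty)$, and so $E(V^\infty)=0$. This proves statement 2.

By (6), the number $\min\{E(V^\infty),\sqrt b\}$ depends only on $A(V^\infty)\cap H$. It therefore has finitely many possible values. Choose $\varepsilon_0\in(0,\sqrt b)$ below all the positive ones. Since $E(V^\infty)\le E(L^k)$, statement 3 follows.

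Finally, Assumption 2 implies that each $B^j\cap\mathcal X$ has positive volume. Take $p=\min_j\operatorname{vol}(B^j\cap\mathcal X)/\operatorname{vol}\mathcal X$ and use a union bound. ∎

### 5.2 Smooth case: results for a vanishing threshold

In this subsection the speculative search may be omitted.

**Assumption 3.** The set $\mathcal X$ is a box, and the $f_i$ and $c_j$ have Lipschitz gradients on it. Every poll set contains the points $x^k\pm\alpha^ke_i$, $i=1,\dots,n$, for some $\alpha^k\in(0,\Delta^k]$, where the $e_i$ are the coordinate vectors.

Put $\sigma_\ell=\tau^\ell\Delta^0$. Let $k_\ell$ be the first iteration with $\Delta^k\le\sigma_\ell$, and write $S_\ell=V^{k_\ell}$.

**Lemma 5.4.** Under Assumptions 1 and 3, there are $\kappa>0$ and $\ell_1\ge1$, depending only on the problem, $\Delta^0$ and $\tau$, such that for $\ell\ge\ell_1$,

$$
v_{S_\ell}(y)=0\ \text{ and }\ y_q+\sqrt{q\sigma_\ell}\le h^{k_\ell}_{\max}\quad\Longrightarrow\quad\mu(y)\le\kappa\sqrt{\sigma_\ell}.
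$$

*Proof.* Take $\ell$ so large that $\sigma_{\ell-1}$ is less than $1$ and less than half of every side of $\mathcal X$. Put $\eta=\sqrt{\sigma_\ell}$ and

$$\psi=\sum_{i=1}^q a_i^2,\qquad a_i(x)=\max\{F_i(x)-y_i+\eta,\,0\}.$$

Since $v_{S_\ell}(y)=0$, the minimum of $\psi$ on $S_\ell$ lies in $[\eta^2,q\eta^2]$. A minimizer $x$ therefore satisfies $F(x)\le y+\sqrt q\,\eta\mathbf 1$. It is under the threshold, so by (1) it can be chosen in $L^{k_\ell}$.

This point entered the list with a frame size of at least $\sigma_{\ell-1}$, and now has one of at most $\sigma_\ell$. So it was completely polled at frame size $\sigma_{\ell-1}$. Hence, for some $0<\alpha\le\eta^2/\tau$, one has $\psi(x\pm\alpha e_j)\ge\psi(x)$ whenever $x\pm\alpha e_j\in\mathcal X$.

On $\mathcal X$, $a_i\le\Lambda\operatorname{diam}\mathcal X+1$, and each $\nabla F_i$ is Lipschitz. Thus $\nabla\psi$ has a Lipschitz constant $M$ that does not depend on $y$ or $\ell$. It follows that $\pm\partial_j\psi(x)\ge-M\alpha$ whenever $x\pm\alpha e_j\in\mathcal X$.

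Define $\bar x$ by moving each coordinate of $x$ that is at distance less than $\alpha$ from a bound onto that bound. Then $\|\bar x-x\|\le\sqrt n\,\alpha$, and some $\nu\in N_{\mathcal X}(\bar x)$ satisfies

$$\Big\|2\sum_ia_i(x)\nabla F_i(x)+\nu\Big\|\le\sqrt n\,M\alpha .$$

Divide by $2\sum_ia_i(x)\ge2\eta$. A convex combination of the $\nabla F_i(x)$ then lies within $\sqrt nM\eta/(2\tau)$ of $-N_{\mathcal X}(\bar x)$. It involves only indices with $|F_i(x)-y_i|\le\sqrt q\,\eta$. Also $\nabla F_i(x)\in\partial F_i(x)$, since it is a limit of gradients at interior points. So $\bar x$ shows that $y$ is $\kappa\eta$-critical for a suitable constant $\kappa$. ∎

**Theorem 5.5.** Let Assumptions 1 and 3 hold.

1. If $h^k_{\max}\ge b>0$ for all $k$, then statements 1–3 of Theorem 5.3 hold for every run.
2. Suppose only that $h^{k+1}_{\max}\ge(\min_{i\le k}\Delta^i)^{1/3}$ for all $k$. There is $r>0$, depending only on the problem, $\Delta^0$ and $\tau$, such that $E(L^k)\to0$ whenever every point of $\mathcal X$ is within distance $r$ of $V^0$. If in addition $h^k_{\max}\to0$, then $f(L^k)+\mathbb R^m_+$ converges to $\mathcal Y_P+\mathbb R^m_+$ in Hausdorff distance.

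*Proof.* For the first statement, let $y\in H$ with $v_{V^\infty}(y)=0$. The vectors $y+v_{S_\ell}(y)\mathbf 1$ converge to $y$, and Lemma 5.4 applies to them for large $\ell$. Hence $\mu(y)=0$. So $V^\infty$ is 0-critical, and the proof of Theorem 5.3 applies.

For the second statement, put $\gamma=1/(3C)$, $t_\ell=\kappa\sqrt{\sigma_\ell}/\gamma$, and

$$W=\{y\in P:\ y_q>0,\ \mu(y)>\gamma y_q\}.$$

Let $\bar t$ be given by (T4) for the map $y\mapsto y_q$ on $W$. Choose $\ell_0\ge\ell_1$ such that $t_{\ell_0}\le\bar t$ and

$$
2t_{\ell-1}+\sqrt{q\sigma_\ell}\le\sigma_\ell^{1/3}\qquad\text{for all }\ell>\ell_0. \tag{7}
$$

Set $r=\gamma t_{\ell_0}/\Lambda$. Note that $h^k_{\max}\ge\sigma_\ell^{1/3}$ for $k\le k_\ell$. The following inclusion is proved by induction on $\ell\ge\ell_0$:

$$
W\cap\{y_q\ge t_\ell\}\subset A(S_\ell). \tag{8}
$$

For $\ell=\ell_0$, any $y$ in the left-hand side has $v_{\mathcal X}(y)\le-\gamma t_{\ell_0}$ by (3). The density of $V^0$ then gives $v_{V^0}(y)\le0$.

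Let $\ell>\ell_0$. Since $A(S_{\ell-1})\subset A(S_\ell)$, only the vectors $y\in W$ with $t_\ell\le y_q<t_{\ell-1}$ need attention. Follow a path in $W$ from $y$ along which the last coordinate increases to $t_{\ell-1}$. Its endpoint lies in $A(S_{\ell-1})$. Along the path, $\mu>\gamma t_\ell=\kappa\sqrt{\sigma_\ell}$. By (7) and Lemma 5.4, the path avoids the boundary of $A(S_\ell)$. Hence $y\in A(S_\ell)$, which proves (8).

Now let $x\in\Omega$, so that $F_q(x)=0$. Since $2C\gamma t_\ell<t_\ell$, Lemma 4.2 gives $t\in[t_\ell,2t_\ell]$ with

$$\mu(F(x)+t\mathbf 1)>2\gamma t_\ell\ge\gamma t .$$

So $F(x)+t\mathbf 1\in W$. By (8), some $x'\in S_\ell$ satisfies $f(x')\le f(x)+2t_\ell\mathbf 1$ and $h(x')\le2t_\ell$. By (7) and (1), every list $L^k$ with $k_\ell\le k\le k_{\ell+1}$ contains a point satisfying the same inequalities. Thus $E(L^k)\to0$.

If $h^k_{\max}\to0$, compactness gives $\max_{x\in L^k}\operatorname{dist}(x,\Omega)\to0$. This provides the other half of the Hausdorff convergence. ∎

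The density condition on $V^0$ fails with probability exponentially small in $N$ when $V^0$ consists of $N$ uniform points.

### 5.3 Grid of targets: results for the number of evaluations

Let $\mathcal N(\varepsilon)$ be the number of evaluations made until the set $V$ of retained points first satisfies $E(V)\le\varepsilon$.

**Theorem 5.6.** Let Assumption 1 hold and let $\mathcal X$ be a box. There is a constant $C^\star$, depending only on the problem, such that Algorithm 2 almost surely satisfies

$$\mathcal N(\varepsilon)\le C^\star\,\varepsilon^{-(m+3)}\log(1/\varepsilon)$$

for all sufficiently small $\varepsilon>0$.

*Proof.* Apply Section 4 to the map $F$ of Section 3.2, with $H=\mathbb R^q$. Choose $\kappa\ge(1+2\Lambda)(1+\sqrt n)$ such that

$$\kappa':=2\kappa-2-4\Lambda\sqrt n-n\Lambda^2\ge2^{q+4}.$$

*Step 1: noncritical targets are improved.* Consider a target $y$ with $\mu(y)>\kappa\eta$, and a current point $x$ with $-\eta<\varphi_y(x)\le0$. The set $G=G_{\kappa\eta}(x,y)$ is at distance more than $\kappa\eta$ from the origin. So there is a unit vector $d$ with $\langle g',d\rangle\le-\kappa\eta$ for all $g'\in G$.

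Let $\bar\varphi(\cdot)=\mathbb E\,\varphi_y(\cdot+\xi)$. This function is $C^1$ and is within $\Lambda\sqrt n\,\eta^2$ of $\varphi_y$. The vector (2) has norm at most $\Lambda\sqrt n$, and its conditional mean is

$$\bar g=\int_0^1\nabla\bar\varphi(x+s\eta u)\,ds .$$

This is an average of gradients of $\varphi_y$ at points within $(1+\sqrt n)\eta$ of $x$. An index $i$ that is active at such a point satisfies

$$0\ge F_i(x)-y_i\ge-\eta-2\Lambda(1+\sqrt n)\eta\ge-\kappa\eta .$$

Hence $\bar g\in G$. In an idle round, one also has

$$\langle\bar g,u\rangle=\frac{\bar\varphi(x+\eta u)-\bar\varphi(x)}{\eta}\ge-(1+2\Lambda\sqrt n)\eta .$$

Projection is nonexpansive, so the updated vector $u^+$ satisfies

$$
\mathbb E\|u^+-d\|^2\le\|u-d\|^2-2\eta\langle\bar g,u-d\rangle+n\Lambda^2\eta^2\le\|u-d\|^2-\kappa'\eta^2 .
$$

Whether a round is idle is decided before $g$ is drawn, and $\|u-d\|^2\le4$. From any state, the expected number of consecutive idle rounds is therefore at most $4/(\kappa'\eta^2)$. By Markov's inequality, a block of $\eta^{-2}$ rounds is entirely idle with conditional probability at most $2^{-(q+2)}$. The probability of $\ell$ consecutive idle blocks is at most $\eta^{q+2}$.

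The treatment of one target visits at most $1/\eta$ points with $\varphi_y>-\eta$, and there are at most $(4/\eta)^q$ targets. So, except with probability at most $4^q\eta$, every treatment at level $\ell$ of a target with $\mu(y)>\kappa\eta$ ends with $\varphi_y(x)\le-\eta$. By the Borel-Cantelli lemma, this holds almost surely at all large levels.

*Step 2: global accuracy.* Let $V_\ell$ be the set $V$ at the end of such a level. Assume that $(\kappa+1)\eta<\min\{1,\eta_0\}$, and let $v_{V_\ell}(y)=0$.

Put $\bar y_i=\min\{y_i,2\}$. Since $F_i<1$, one has $v_{V_\ell}(\bar y)=0$. Round $\bar y$ up to a grid vector $y'$. Then $-\eta<v_{V_\ell}(y')\le0$, so $y'$ was treated without reaching the value $-\eta$. By Step 1, $\mu(y')\le\kappa\eta$, and so $\mu(\bar y)\le(\kappa+1)\eta$.

The truncated coordinates satisfy $|F_i-\bar y_i|>1$, so they are not nearly active. Hence $\mu(y)\le(\kappa+1)\eta$ as well. This shows that $V_\ell$ is $(\kappa+1)\eta$-critical.

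Almost surely, the uniform points eventually meet all the balls of Corollary 4.4. With $C_1=C(\kappa+1)$, all large $\ell$ then satisfy

$$
P+C_12^{-\ell}\mathbf 1\subset A(V_\ell). \tag{9}
$$

The inverse of $\omega$ is Lipschitz on compact subintervals of $(-1,1)$. Therefore $E(V_\ell)=O(2^{-\ell})$.

*Step 3: counting.* A target $y$ treated at a large level $\ell$ satisfies $y\in P$ and $y-\eta\mathbf 1\notin A(V_{\ell-1})$. By (9) at level $\ell-1$, $y-(2C_1+1)\eta\mathbf 1\notin P$. Each line parallel to $\mathbf 1$ thus contains at most $2C_1+2$ treated targets. At most $q(4/\eta)^{q-1}$ such lines cover the grid.

One treatment takes at most $\ell\eta^{-3}$ rounds, each with at most $2n+1$ evaluations. Level $\ell$ therefore costs $O(\ell\,2^{(q+2)\ell})$ evaluations, with a deterministic constant. The finitely many earlier levels have finite cost. Summing over the levels and using $q=m+1$ gives the result. ∎

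Without relaxable constraints, the last component of $F$ can be dropped, and the exponent becomes $m+2$.

## 6 Examples and lower bounds

### 6.1 The role of the barrier and of the selection rule

Take $\mathcal X=[-1,1]^2$, $f(x)=(x_2+x_1,\,x_2-x_1)$, and the constraint $x_2^2\le0$. The feasible set has no hypertangent vector, so the results for $f$ in [4] do not apply. From uniform starting points, a rational mesh almost surely contains no feasible point, and a two-phase method never leaves its first phase. With the penalty of [20], every Pareto optimal point of the penalized problem has $x_2<0$, whatever the penalty parameter. Theorems 5.3, 5.5 and 5.6 all apply to this problem.

The selection rule cannot simply be dropped. Take $f(x)=(x,-x)$ on $[0,1]$, and always poll the starting point along $\pm1$, with no search. Every generated point is Pareto optimal. However, the limit front is countable, and infinitely many different limit fronts arise as the starting point varies.

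### 6.2 Lower bounds on the number of evaluations

The exponent in Theorem 5.6 must grow with $m$. For $f(x)=(x_1,\dots,x_{m-1},-\sum_ix_i)$ on $[0,1]^{m-1}$, the inequality $f(x')\le f(x)+\varepsilon\mathbf 1$ forces $\|x'-x\|_\infty\le m\varepsilon$. A set with error at most $\varepsilon$ therefore has at least $(2m\varepsilon)^{-(m-1)}$ points.

Without tameness, the exponent must grow with $n$, even if the constants may depend on the problem. The proof is a standard hiding argument, repeated at infinitely many scales.

**Proposition 6.1.** For every deterministic or randomized algorithm that uses function values and retains only evaluated points, there is a 1-Lipschitz function $f:[0,1]^n\to\mathbb R$ such that, almost surely,

$$\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ge n .$$

*Proof.* Let $Q_0=[0,1]^n$, $a_0=1$, and $a_j=2^{-j!}$ for $j\ge1$. Divide the concentric cube of half the side of $Q_{j-1}$ into $M_j=(a_{j-1}/(2a_j))^n$ cubes of side $a_j$. Choose $Q_j$ uniformly among them, and set

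$$f(x)=-\sum_{j\ge1}\min\{a_j/4,\ \operatorname{dist}(x,\mathbb R^n\setminus Q_j)\}.$$

The terms vary on shells with disjoint interiors, so $f$ is 1-Lipschitz. Outside the interior of $Q_j$, only the first $j-1$ terms contribute, and $f\ge\min f+a_j/4$.

Until the algorithm enters the interior of $Q_j$, it behaves as it would on this truncated sum. Given the earlier cubes, that behavior is independent of $Q_j$. So it enters within $M_j/j^2$ evaluations with probability at most $1/j^2$.

By the Borel-Cantelli lemma, $\mathcal N(a_j/5)>M_j/j^2$ for all large $j$, almost surely. By Fubini's theorem, this holds almost surely for some fixed sequence of cubes. Finally, $\log(M_j/j^2)/\log(5/a_j)\to n$. ∎

## 7 Discussion

On a tame problem, the global part of multiobjective optimization is finite. Once a list dominates finitely many specific vectors, local steps recover the whole front, including nonconvex and disconnected portions. The selection of a largest frame size makes the algorithm work on all Chebyshev scalarizations at once. The augmented list removes the need for a constraint qualification.

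The results have several limits. The required number of starting points and the constant $C^\star$ depend on the problem and may be exponential in $n$. The algorithms cannot certify that enough starting points have been used. Feasibility is in general reached only in the limit, unless $\Omega$ itself satisfies Assumption 2 and is treated by the extreme barrier. The theorems do not cover the original threshold update of [4], or its restriction of the poll to incumbents. No computational experiments were conducted.

Two questions remain open. The first is whether the threshold of Algorithm 1 may vanish on a problem-independent schedule when the data are nonsmooth. The second is the best exponent in Theorem 5.6, which lies between $m-1$ and $m+3$.
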